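# A Simple Convergence Proof for Structure-aware Online Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Borkar, Karandikar and Chaporkar proposed a Reinforcement Learning (RL) algorithm which learns the optimal threshold of an average reward Markov Decision Process (MDP). Their convergence proof combines two inductions on value iteration, a unimodality argument, a gradient formula and the Ordinary Differential Equation (ODE) method. In this paper, we replace these ingredients by one identity for differences of the value function. The identity shows that relative value iteration is a contraction in a norm common to all policies, and that the threshold drifts towards its optimal value. The only probabilistic result quoted in the convergence proof is the martingale convergence theorem. We also make explicit a condition on step sizes which the original proof uses tacitly, and show that the theorem fails if it is dropped.

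## 1 Introduction

Many MDP problems arising in queueing have an optimal policy of threshold type. An RL algorithm can then learn a single number instead of an action for every state. The Structure-Aware Learning (SAL) algorithm of Roy et al. [11] does this on two timescales, a faster one for the value function and a slower one for the threshold. Their main result [11, Theorem 2] is that both iterates converge to optimality almost surely (a.s.).

The proof in [11] treats the threshold update as gradient ascent. It therefore has to exclude local maxima, which takes three lemmas on value iteration. Boundedness and convergence of the value function iterates are drawn from general stochastic approximation theory [4, 5, 7].

In this paper, we give a direct proof. Differences of the value function evolve under a non-negative tridiagonal matrix. Its column sums give a contraction, which controls the value function iterates. Its non-negativity gives the threshold a positive drift. Its row sums show that the largest threshold is the optimal one.

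The statement in [11] needs one qualification. With only the step-size conditions printed there, the value function iterates can diverge (Proposition 2). The original proof passes to an ODE in which all states learn at the same speed, and we state this property as Assumption 1. Under it, we prove the whole conclusion, boundedness included. We also verify the assumption for step sizes such as $1/(n\log n)$, and $c/n$ with small $c$. For larger $c$, we verify it only on paths where the iterates stay bounded.

Several ideas used here come from earlier work. The identity is a discrete-time form of the intertwining relation for birth–death processes. Chafaï and Joulin [6], building on work of M.-F. Chen, use weighted versions of it to obtain contraction and monotonicity. Averaging the coefficients of a linear recursion over windows is classical [8, 9], and we measure time by accumulated step size as in [14]. The example behind Proposition 2 adapts the known failure of Gauss–Seidel relative value iteration (see [3]). A related instability is studied in [2]. The expanded version [12] of [11] treats several thresholds and acknowledges a missing reward term in the gradient formula. Our proof applies with or without that term.

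Sections 2 and 3 describe the model and its optimal policy. Section 4 states the algorithm and the convergence theorem. Section 5 compares the two proofs, Section 6 treats the corrected gradient, and Section 7 concludes. Appendices A and B prove convergence. Appendices C and D concern only the scope of Assumption 1.

## 2 System Model & Problem Formulation

The model is that of [11]. The state space is $\mathcal S=\{0,\dots,N\}$ with $N\ge1$. Fix $r>0$, $0<p<1$ and $q=1-p$. (If $r=0$ or $p=1$, every policy is optimal. If $p=0$, the chain is absorbed at $0$.)

From state $i$, the chain moves to $\max\{i-1,0\}$ with probability $q$. Otherwise, it stays at $i$ under action $A_1$ and moves to $i+1$ under action $A_2$. Action $A_1$ earns nothing. Action $A_2$ earns $r$ and is infeasible at $N$. The objective is to maximize the long-run average reward.

We describe a stationary policy by a vector $a\in[0,1]^{\mathcal S}$ with $a_N=0$, where $a_i$ is the probability of choosing $A_2$ in state $i$. For $v\in\mathbb R^{\mathcal S}$, let
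$$\Delta v(i)=v(i)-v(i+1),\qquad 0\le i<N.$$
We regard $\Delta v$ as a vector in $\mathbb R^N$. Entries of such vectors with index $-1$ or $N$ are read as zero.

Fix a reference state $i^*$. The relative value iteration operator of policy $a$ is
$$(H_av)(i)=ra_i+\big[v(i)-pa_i\Delta v(i)+q\Delta v(i-1)\big]-v(i^*).\tag{1}$$
The bracket is the expected value of $v$ at the next state. Thus a fixed point $V^a$ of $H_a$ is a value function of $a$, and $V^a(i^*)$ is its average reward.

## 3 Structure of Optimal Policy

Let $w_i=1-q^{N-i}$ and $\kappa=pq^{N+1}/2$. We use the norm
$$\|v\|=\kappa|v(i^*)|+\sum_{i=0}^{N-1}w_i|\Delta v(i)|.$$

**Lemma 1.** *The following hold for every policy $a$.*

*(a) $\|H_av-H_av'\|\le(1-\kappa)\|v-v'\|$ for all $v,v'$. Hence $H_a$ has a unique fixed point $V^a$, which is continuous in $a$.*

*(b) If $a_0\ge\dots\ge a_N$, then $\Delta V^a(i)\ge r(a_i-a_{i+1})$ for all $i<N$.*

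*(c) $r-p\Delta V^a(i)\ge rq^{i+1}$ for all $i<N$.*

*Proof.* See Appendix A. ∎

The policy with threshold $T$ chooses $A_2$ exactly when $i<T$. The next result sharpens [11, Theorem 1] by identifying the threshold.

**Theorem 1.** *The policy with threshold $T^*=N$ is optimal.*

*Proof.* Take $a=(1,\dots,1,0)$, $V=V^a$ and $\sigma=V(i^*)$. Consider the one-step reward plus the expected value of $V$ at the next state. Under $a$, it equals $\sigma+V(i)$. Choosing $A_1$ in a state $i<N$ lowers it by $r-p\Delta V(i)$, which is positive by Lemma 1(c). Summing along a trajectory shows that no policy has average reward above $\sigma$, and that $a$ attains $\sigma$. ∎

## 4 Structure-aware Online RL Algorithm

### 4.1 Update Rules

SAL smooths the threshold $T\in[0,N]$ by
$$f(i,T)=\frac{e^{i-T-1/2}}{1+e^{i-T-1/2}},\qquad a_i(T)=1-f(i,T)\ \ (i<N),\qquad a_N(T)=0.$$
Note that $\partial_Tf=-f(1-f)$ and that $a_i(T)$ is strictly decreasing in $i$. The positive step sizes satisfy
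$$\sum_n g(n)=\sum_n h(n)=\infty,\qquad \sum_n\big(g(n)^2+h(n)^2\big)<\infty,\qquad \frac{h(n)}{g(n)}\to0.\tag{2}$$

Fix any initial values $X_1,V_1,T_1$. At time $n$, an action is drawn from the policy $a(T_n)$ in state $X_n$. It yields the reward $R_n$ and the next state $X_{n+1}$. Let $\eta(i,n)$ count the visits to $i$ up to time $n$, and let $\alpha_n=g(\eta(X_n,n))$. With $e_i$ the $i$th unit vector, the updates are
$$V_{n+1}=V_n+\alpha_n\big[R_n+V_n(X_{n+1})-V_n(i^*)-V_n(X_n)\big]e_{X_n},\tag{3}$$
$$T_{n+1}=\Lambda\big[T_n+h(n)Y_n\big],\qquad Y_n=\partial_Tf(X_n,T_n)(-1)^{\gamma_n}V_n(k_n).\tag{4}$$
Here $\Lambda$ is the projection onto $[0,N]$ and $\gamma_n$ is a fresh fair bit. The state $k_n$ is drawn separately from
$$\gamma_nP^0(\cdot|X_n)+(1-\gamma_n)P^1(\cdot|X_n),\tag{5}$$
where $P^0$ and $P^1$ are the transition laws of $A_1$ and $A_2$. In state $N$, both are the law of $A_1$.

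**Remark 1.** The description in [11] is ambiguous at two points, and at each only one reading can give convergence to optimality.

- Actions must be drawn from the smoothed policy. With the unsmoothed one and the prescribed start $V_1=0$, $T_1=0$, neither iterate ever moves.
- Formula (5) is the one given in [11], but a neighbouring sentence there exchanges $P^0$ and $P^1$. This reverses the drift (10) below, and the same proof then gives $T_n\to0$.

### 4.2 Convergence

Suppose that $g$ is eventually non-increasing. Then $\alpha_n\ge g(n)$ for large $n$, so $\sum\alpha_n=\infty$. For $\varepsilon>0$, the *$\varepsilon$-window* at $n$ is the shortest interval $[n,m)$ with $\sum_{t=n}^{m-1}\alpha_t\ge(N+1)\varepsilon$. The share of state $i$ in this window is
$$s_i=\sum_{t=n}^{m-1}\alpha_tI\{X_t=i\}.$$
We call a path *balanced* if $s_i\to\varepsilon$ as $n\to\infty$, for every $i$ and $\varepsilon$.

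**Assumption 1.** *The sequence $g$ is eventually non-increasing, and almost every path is balanced.*

Balance is what allows [11] to associate (3) with the ODE $\dot V=H_{a(T)}V-V$, whose coordinates all run at one speed. The standard hypotheses for asynchronous relative value iteration [1] are designed to ensure it (see [14, Section 2]).

**Theorem 2.** *Under (2) and Assumption 1, a.s.*
$$T_n\to T^*\qquad\text{and}\qquad V_n\to V^{a(T^*)}.$$
*In particular, a.s. the policy with threshold $T_n$ is optimal for all large $n$.*

*Proof.* See Appendix B. ∎

The next two propositions describe the scope of Assumption 1. Neither is used in proving Theorem 2.

**Proposition 1.** *Assume (2), and let $g$ be eventually non-increasing with $ng(n)\to c<\infty$. Then almost every path on which $V_n$ is bounded is balanced. Moreover, there is $c_0>0$, depending only on $N,p,r,i^*$, such that Assumption 1 holds whenever $0\le c\le c_0$.*

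*Proof.* See Appendix C. ∎

**Proposition 2.** *There are a model and step sizes satisfying (2) for which $V_n$, started from $V_1=0$, is unbounded with probability at least $1/2$.*

*Proof.* See Appendix D. ∎

## 5 Comparison of the Proofs

Table 1 lists what each step requires. The results cited in the middle column are used in [11] without proof. The lemmas in the right column are proved in full here.

**Table 1: Ingredients of the two proofs.**

| Step | Roy et al. [11] | This paper |
|---|---|---|
| Optimal policy | Concavity, by a four-case induction | Lemma 1(c) |
| Boundedness of $V_n$ | Scaled ODE and stability theorem [5] | Lemma 1(a) and Lemma 2 |
| Tracking by $V_n$ | ODE stability [7] and two-timescale theory [4] | The same two lemmas |
| Drift of $T_n$ | Gradient formula [10] and a second ODE | Lemma 1(b) |
| Excluding local maxima | A three-case induction and unimodality | Not needed |

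## 6 Possible Extensions

The gradient formula in [11] omits the dependence of the reward on $T$, as noted in [12]. To restore it, keep (5) and replace $Y_n$ by
$$Y_n'=-\partial_Tf(X_n,T_n)(-1)^{\gamma_n}\big[V_n(k_n)+(1-\gamma_n)\,r\,I\{X_n<N\}\big].$$
Its conditional mean is zero in state $N$. In a state $i<N$, it is
$$\tfrac12f(i,T_n)\big(1-f(i,T_n)\big)\big(r-p\Delta V_n(i)\big),$$
which is half the policy gradient summand. Appendix B uses only two facts about $Y_n$, namely $|Y_n|=O(1+\|V_n\|)$ and the lower bound (11). For $Y_n'$, that bound follows from Lemma 1(c) in place of Lemma 1(b). Hence Theorem 2 also holds for the corrected scheme.

Lemma 1(a) does not involve the rewards, so the analysis of $V_n$ extends to models with holding costs. The sign of the drift does not extend, since the optimal threshold may then be interior. Such models appear in the simulations of [11], but not in its theorem.

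## 7 Conclusions

We have derived the convergence of SAL from one identity for value function differences, without limiting ODEs, a gradient formula or unimodality. The proof uses the balance condition implicit in the original argument, and we have shown that (2) alone is insufficient. We have not settled whether the iterates are always bounded for $g(n)=c/n$ with $c>c_0$.

## A Proof of Lemma 1

Subtracting (1) at $i+1$ from (1) at $i$ gives the identity
$$\Delta H_av=r\Delta a+K\Delta v,\tag{6}$$
where $K$ is the non-negative $N\times N$ matrix defined by
$$(Kd)(i)=q\,d(i-1)+p(1-a_i)\,d(i)+pa_{i+1}\,d(i+1).$$

**(a)** Since $w_{-1}>w_0>\dots>w_N=0$, the weighted column sums satisfy
$$\sum_jw_jK_{ji}\le qw_{i+1}+pw_{i-1}=w_i-pq^{N-i+1}\le w_i-2\kappa.\tag{7}$$
Let $z=v-v'$ and $y=H_av-H_av'$. By (1), $|y(i^*)|\le\sum_i|\Delta z(i)|$. By (6), $\Delta y=K\Delta z$. Using (7) and $w_i\le1$,
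$$\|y\|\le\sum_i(w_i-\kappa)|\Delta z(i)|\le(1-\kappa)\|z\|.$$
The fixed point therefore solves a non-singular linear system whose coefficients are continuous in $a$.

**(b)** By (7), $K$ contracts a weighted $\ell^1$ norm, so $(I-K)^{-1}=\sum_{l\ge0}K^l$. By (6), $(I-K)\Delta V^a=r\Delta a$. If $\Delta a\ge0$, keeping only the term $l=0$ gives $\Delta V^a\ge r\Delta a$.

**(c)** The row sums of $K$ give $(I-K)\mathbf 1=qe_0+p\Delta a$. Hence
$$(I-K)(r\mathbf 1-p\Delta V^a)=rq\,e_0.$$
Keeping only the term $l=i$ gives $r-p\Delta V^a(i)\ge rq\,(K^ie_0)(i)\ge rq^{i+1}$. ∎

## B Proof of Theorem 2

Let $\mathcal F_n$ be the history just before the random draws at time $n$. We use the following form of the martingale convergence theorem [13, Chapter 12]. *A square-integrable martingale converges a.s. on the event that the conditional variances of its increments have a finite sum.*

We first show that one window of (3) acts like one damped step of some $H_b$.

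**Lemma 2.** *There is a constant $C$, depending only on $N,p,r,i^*$, with the following property a.s. Let $0<\varepsilon<1$, let $n$ be large, and suppose that the $\varepsilon$-window $[n,m)$ has $|s_i-\varepsilon|\le\varepsilon^2$ for all $i$. Define a policy $b$ by*
$$b_i=\frac1{s_i}\sum_{t=n}^{m-1}\alpha_tI\{X_t=i\}\,a_i(T_t).$$
*Then*
$$\|V_t-V_n\|\le C\varepsilon(1+\|V_n\|)\qquad(n\le t\le m),\tag{8}$$
$$\|V_m-(1-\varepsilon)V_n-\varepsilon H_bV_n\|\le C\varepsilon^2(1+\|V_n\|).\tag{9}$$

*Proof.* Write (3) as $V_{t+1}=V_t+\alpha_tG_t(V_t)$. The random affine map $G_t$ has uniformly bounded coefficients, and its conditional mean given $\mathcal F_t$ is
$$\bar G_t(v)=(H_{a(T_t)}v-v)(X_t)\,e_{X_t}.$$
We have $\sum\alpha_t^2\le(N+1)\sum g(l)^2<\infty$. Hence the martingale series $\sum_t\alpha_t(G_t-\bar G_t)$ converges a.s., coefficient by coefficient. This requires no bound on $V_t$.

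The steps in the window sum to at most $2(N+1)\varepsilon$, and each multiplies $1+\|V_t\|$ by at most $1+O(\alpha_t)$. So $1+\|V_t\|=O(1+\|V_n\|)$ on the window, and summing the increments gives (8).

Now make three replacements in $V_m-V_n=\sum_{t=n}^{m-1}\alpha_tG_t(V_t)$.

1. Replace $V_t$ by $V_n$. By (8), the error is $O(\varepsilon^2)(1+\|V_n\|)$.
2. Replace $G_t$ by $\bar G_t$. Since the series converges, the error is at most $\varepsilon^2(1+\|V_n\|)$ for large $n$.
3. The $i$th coordinate of the sum is now $s_i(H_bV_n-V_n)(i)$, because $(H_av)(i)$ depends on $a$ only through $a_i$, and affinely. Replace $s_i$ by $\varepsilon$. The error is $O(\varepsilon^2)(1+\|V_n\|)$.

This proves (9). ∎

**Lemma 3.** *Almost surely, $V_n$ is bounded and $\delta_n=\|V_n-V^{a(T_n)}\|\to0$.*

*Proof.* By Assumption 1, for each $\varepsilon\in(0,1)$ Lemma 2 applies to all sufficiently late windows. Enlarge $C$ so that $C\ge1$ and $\|H_b0\|\le C$ for every policy $b$. Take $\varepsilon=\varepsilon_0:=\kappa/(2C)$. Then (9) and Lemma 1(a) give
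$$\|V_m\|\le(1-\kappa\varepsilon_0/2)\|V_n\|+2C\varepsilon_0.$$
Thus the iterates are bounded at the endpoints of consecutive windows. By (8), $M=\sup_n(1+\|V_n\|)$ is finite.

Now take any $\varepsilon\in(0,1)$. Since $Y_t$ is bounded and $h(t)=o(\alpha_t)$, the threshold varies by $o(1)$ over a window. By uniform continuity of $a\mapsto V^a$, we get $V^{a(T_t)}=V^b+o(1)$ for $n\le t\le m$. Since $H_bV^b=V^b$, (9) and Lemma 1(a) give
$$\delta_m\le(1-\kappa\varepsilon)\delta_n+CM\varepsilon^2+o(1).$$
Iterating over consecutive windows, and using (8) inside them, we obtain $\limsup_n\delta_n\le CM\varepsilon(1+1/\kappa)$. Let $\varepsilon\to0$. ∎

It remains to treat the threshold. By (5),
$$\mathbb E[Y_n|\mathcal F_n]=\frac p2\,f(X_n,T_n)\big(1-f(X_n,T_n)\big)\,\Delta V_n(X_n),\tag{10}$$
which is zero when $X_n=N$. For $i<N$, both $f(1-f)$ and $a_i(T)-a_{i+1}(T)$ are bounded away from zero on $[0,N]$. Lemmas 1(b) and 3 therefore give a constant $\beta>0$ such that, a.s. for all large $n$,
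$$\mathbb E[Y_n|\mathcal F_n]\ge\beta\,I\{X_n<N\}.\tag{11}$$

Since $\sum h(n)^2<\infty$ and $V_n$ is bounded, the two martingale series
$$\sum_nh(n)\big(Y_n-\mathbb E[Y_n|\mathcal F_n]\big),\qquad \sum_nh(n)\big(I\{X_n<N\}-\mathbb P(X_n<N|\mathcal F_{n-1})\big)$$
converge a.s. The conditional probability in the second is at least $q$, so $\sum h(n)I\{X_n<N\}=\infty$. By (11) and the first series, the sums $U_n=\sum_{t<n}h(t)Y_t$ satisfy
$$U_n\to\infty,\qquad \inf_{n\ge l}(U_n-U_l)\to0\quad\text{as }l\to\infty.$$

Whenever $T_{t+1}<N$, we have $T_{t+1}\ge T_t+h(t)Y_t$. As $U_n\to\infty$, this forces $T_n=N$ infinitely often. Let $l\le n$ be the last time at which $T_l=N$. Then $l\to\infty$ with $n$, and
$$N\ge T_n\ge N+U_n-U_l\ge N-o(1).$$
Hence $T_n\to N=T^*$, and Lemma 3 gives $V_n\to V^{a(N)}$. Finally, every threshold in $(N-1,N]$ defines the optimal policy of Theorem 1. ∎

## C Proof of Proposition 1

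Write $\eta_i=\eta(i,n-1)$. For $i<N$, the numbers of jumps $i\to i+1$ and $i+1\to i$ differ by at most one. A martingale with bounded increments is $o(n)$ a.s., so
$$p\sum_{t<n}a_i(T_t)I\{X_t=i\}=q\,\eta_{i+1}+o(n).\tag{12}$$
Since $e^{-N}\le a_i(T)\le1$, consecutive counts are comparable up to $o(n)$. They sum to $n-1$, so $\liminf\eta_i/n>0$ for every $i\in\mathcal S$.

Let $\bar a_i(n)$ be the mean of $a_i(T_t)$ over the visits to $i$ before time $n$. By (12), $\eta_{i+1}/\eta_i=p\bar a_i(n)/q+o(1)$. The total step size spent on state $i$ is $\tau_i(n)=\sum_{l\le\eta_i}g(l)$. As $lg(l)\to c$,
$$\tau_{i+1}(n)-\tau_i(n)=c\log(\eta_{i+1}/\eta_i)+o(1).$$
On a window $[n,m)$ we have $s_i=\tau_i(m)-\tau_i(n)$. Therefore
$$s_{i+1}-s_i=c\log\frac{\bar a_i(m)}{\bar a_i(n)}+o(1),\qquad \sum_is_i=(N+1)\varepsilon+o(1).\tag{13}$$

Suppose that $V_n$ is bounded. Then $T_{t+1}-T_t=O(h(t))=o(1/t)$, so $\max_{\rho n\le t\le n}|T_t-T_n|\to0$ for every $\rho\in(0,1)$. It follows that $\bar a_i(n)=a_i(T_n)+o(1)$. Also $T_m-T_n\to0$, because $h(t)=o(\alpha_t)$. By (13), the path is balanced.

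Without assuming boundedness, (13) still gives $|s_i-\varepsilon|\le cN^2+o(1)$. Let $c_0=\varepsilon_0^2/(2N^2)$, with $\varepsilon_0$ as in Lemma 3. If $c\le c_0$, Lemma 2 applies to all sufficiently late $\varepsilon_0$-windows. This is all that the boundedness argument in Lemma 3 needs. Hence $V_n$ is bounded a.s., and almost every path is balanced. ∎

## D Proof of Proposition 2

Take $N=1$, $i^*=0$, $r=1$ and $p=0.99$. We choose integers $n_k$ inductively, with $n_{k+1}>200n_k$. Put
$$g(l)=\begin{cases}l^{-2/3},& l\text{ in a block }[n_k,2n_k),\\ e^{-l}/n_1,&\text{otherwise,}\end{cases}\qquad h(l)=l^{-1/3}g(l).$$
These sequences satisfy (2). Write $(x,y)=(V(0),V(1))$ and $a=a_0(T)\in[0.62,0.82]$. Per unit step, the mean increments of $y$ in state $1$ and of $x$ in state $0$ are, respectively,
$$-q(y+99x)\qquad\text{and}\qquad-(1+pa)\big(x-\theta(1+py)\big),\tag{14}$$
where $\theta=a/(1+pa)\ge0.38$.

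Fix $n_1,\dots,n_{k-1}$ and let $\nu=n_k\to\infty$. The steps used before time $\nu$ have a bounded sum. Hence $V_\nu=O(1)$, and $V_\nu=o(1)$ if $k=1$. The crossing count behind (12) and Kolmogorov's maximal inequality show that, with probability $1-o(1)$,
$$n/100\le\eta(0,n)\le n/10\qquad(\nu\le n\le200\nu).$$
State $1$ then runs through block $k$ between times $\nu$ and $3\nu$. State $0$ does so between times $10\nu$ and $200\nu$.

During $[\nu,200\nu]$, the iterates are at most $\exp(O(\nu^{1/3}))$. All steps $\alpha_t$ outside the two runs, and all $h(t)$ with $t\ge2\nu$, are at most $e^{-\nu/100}$. Thus, up to $o(1)$, first $y$ moves with $x$ fixed, and then $x$ moves with $y$ and $T$ fixed. The value of $T$ does not affect the update of $y$.

In either run, let $z$ be the moving coordinate minus the zero of its mean increment (14), computed at the start of the run. An update with step $\alpha$ has the form
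$$z'=(1-\lambda\alpha)z+\alpha(\xi+o(1)),\qquad q\le\lambda\le2,$$
where $\xi$ is conditionally centred. Discard a path as soon as the visit bounds fail, or if the first run ends with $|z|>1$. On the remaining paths, $z$ starts at $O(1)$ and $|\xi|=O(1+|z|)$. With expectations restricted to these paths,
$$\mathbb Ez'^2\le(1-q\alpha)\,\mathbb Ez^2+o(\alpha).$$
The sum of the steps in the block tends to infinity, so each run ends with $z\to0$ in probability.

After time $200\nu$, the steps used before time $n_{k+1}$ sum to $O(e^{-2\nu})$. Consequently $x_k=V_{n_k}(0)$ satisfies
$$x_{k+1}=\theta_k(1-98.01\,x_k)+o(1)\quad\text{in probability},\qquad\theta_k\ge0.38,$$
uniformly in the later choice of $n_{k+1}$.

Choose $n_k$ so that the error exceeds $0.01$ with probability at most $2^{-k-1}$, and so that $|x_1|\le10^{-4}$. With probability at least $1/2$, we then have $x_2\ge1/3$ and $|x_{k+1}|\ge2|x_k|$ for all $k\ge2$. ∎
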